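# Learning Cyclic Conditional Preference Networks: Swaps Are Exponentially Weaker than Two-Attribute Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Koriche and Zanuttini showed that acyclic CP-nets can be learned with equivalence and membership queries over *swaps*, that is, pairs of outcomes differing on one attribute. They left open the case of cyclic networks. We settle it for binary, consistent and possibly incomplete CP-nets, and find that the number of queries changes abruptly between one attribute and two.

Over swaps, networks with $n$ attributes and in-degree at most 11 require $2^{\Omega(n)}$ queries. This holds without any complexity assumption, even if the dependency graph is known and every transitive relation is allowed as a hypothesis. If the compared outcomes may differ on two attributes, then $O(n^{k+3}\log n)$ membership queries alone identify every consistent network of fixed in-degree $k$. With equivalence queries and unrestricted comparisons, $O(s^{k+2}\log n)$ queries suffice for a target of size $s$. These upper bounds concern queries, not running time. For hypotheses of polynomial size, their exponent is optimal up to an additive constant. Without a bound on the in-degree, consistent CP-nets are not learnable in polynomial time by CP-net hypotheses, over any class of examples containing the swaps.

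*Key words:* preference elicitation, cyclic CP-net, exact learning, query complexity

## 1. Introduction

A system that elicits preferences should ask few questions, and each question should be easy to answer. Conditional preference networks, or CP-nets [5], seem to meet both demands. They describe preferences through changes of a single attribute, so it is natural to elicit them through comparisons of the same kind.

Koriche and Zanuttini [12] justified this approach for acyclic networks. Their algorithm identifies a target of size $s$ over $n$ attributes with $O(s\log n)$ queries, all of whose examples are swaps. It relies on the fact that, in an acyclic network, a swap is entailed only if a single rule sanctions it.

Attributes can, however, depend on each other. The preferred wine may depend on the dish, and the preferred dish on the wine. A swap can then be entailed through a long detour, and a positive answer no longer points to a rule. The last open problem of [12] asks whether such networks are learnable, even from swaps.

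We show that they are not, and that the smallest possible enlargement of the examples removes the informational obstacle. The table gives our bounds for consistent targets. Here $k$ is fixed, and the lower bounds in the first row assume $k\ge 11$.

| Targets | Swaps | At most two attributes differ | Arbitrary pairs |
|---|---|---|---|
| In-degree at most $k$, lower bound | $2^{\Omega(n)}$ | $\Omega((n/\log n)^{k-7})$ † | $\Omega((n/\log n)^{k-7})$ † |
| In-degree at most $k$, upper bound | $n2^n$ (trivial) | $O(n^{k+3}\log n)$ | $O(s^{k+2}\log n)$ |
| Size $O(n)$, any in-degree, lower bound | $2^{\Omega(n)}$ | $2^{\Omega(\sqrt n)}$ † | $2^{\Omega(\sqrt n)}$ † |

† For hypotheses that are CP-nets of polynomial size.

The exponential bound cannot come from one rule that rarely applies, because in a network of bounded in-degree every rule applies to a constant fraction of all outcomes. Instead, we construct networks in which a missing rule is compensated almost everywhere by exponentially long detours. The difficulty is to keep these networks consistent. Two-attribute comparisons defeat every construction of this kind, because they can compare two different improvements of the same outcome.

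Sections 2 and 3 give the definitions. Section 4 proves the lower bound for swaps, and Section 5 presents the learning algorithms. Section 6 shows that their dependence on the in-degree is necessary. Section 7 discusses related work and open problems.

## 2. Conditional Preference Networks

### 2.1. Syntax of CP-nets

We use the representation of [12], over $n\ge2$ Boolean variables. A *CP-net* gives each variable $x$ a set $par(x)$ of other variables, its *parents*, and a table. For each assignment of $par(x)$, the table contains at most one *rule*, which says either "raise $x$" (1 is preferred to 0) or "lower $x$". Tables may be incomplete, and the dependency graph may have cycles.

The *size* of a net is its number of rules plus its number of edges. Its *in-degree* is the largest number of parents of a variable. A variable is *relevant* if it has a rule or is a parent, so a net of size $s$ has at most $s$ relevant variables. Irrelevant variables can be assumed to have no parents.

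We often specify a table by conditions such as "raise $x$ if $\varphi$". The parents are then the variables mentioned in the conditions, and the table lists the assignments satisfying them.

### 2.2. Semantics of CP-nets

An *outcome* is an element of $\{0,1\}^n$. Two outcomes are *neighbours* if they differ on exactly one variable, and a *swap* is an ordered pair of neighbours. A swap $(a,b)$ is a *flip* of $N$ if a rule of $N$ sanctions the change from $a$ to $b$. An *improving sequence* is a sequence of consecutive flips.

We write $a<_N b$, and call $(a,b)$ *positive*, if a nonempty improving sequence leads from $a$ to $b$. Otherwise the pair is *negative*. Note that the less preferred outcome comes first. The net is *consistent* if $<_N$ is irreflexive, and two nets are *equivalent* if they define the same relation. Nets that agree on all swaps are equivalent, since each entails the flips of the other.

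**Example 1.** Take the rules "raise $y$ if $x=0$", "raise $x$ if $y=1$" and "lower $y$ if $x=1$". Writing outcomes as $xy$, the flips are $00\to01\to11\to10$. The net is consistent, and the swap $(00,10)$ is positive although it is not a flip.

In any directed graph, $a\leadsto b$ means that a possibly empty path leads from $a$ to $b$.

## 3. Exact Learning with Queries

The target is the relation $<_N$ of a consistent net. An *instance class* $\mathcal I$ is a set of outcome pairs. We write $\mathcal I_1$ for the swaps and $\mathcal I_2$ for the pairs differing on one or two variables.

A *membership query* asks whether a pair in $\mathcal I$ is positive. An *equivalence query* submits a hypothesis, and the user either accepts it or returns a misclassified pair in $\mathcal I$ [2]. The final output also counts as a hypothesis. A class is *learnable* in the sense of [12] if its members can be identified with CP-net hypotheses from the class, using time and queries polynomial in $n$ and in the size of the smallest representation of the target.

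In our lower bounds, the learner may be randomized and computationally unbounded. It need only succeed with probability $1/2$ on each target. We use a standard adversary argument, which adds membership queries to the method of approximate fingerprints [2, 3].

**Lemma 1.** Let $(N_w)$ be a finite family of targets, and let $\eta>0$. Suppose that:

1. each pair in $\mathcal I$ has the same label for all but a fraction at most $\eta$ of the indices $w$;
2. for each allowed hypothesis, some pair in $\mathcal I$ is a counterexample for all but a fraction at most $\eta$ of the indices.

Then learning the family requires at least $1/(2\eta)-1$ queries.

*Proof.* The assumptions give a default answer to every query. Let the user return it whenever it is correct. Fix the random choices of a learner making at most $q$ queries, and run it on the default answers. For all but a fraction $(q+1)\eta$ of the indices, these answers are correct and the output is wrong. Averaging over the random choices gives $(q+1)\eta\ge1/2$. □

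## 4. Learning Cyclic CP-nets from Swaps

The lower bound is built in three steps. We first show that a CP-net of bounded in-degree can simulate edges defined by a circuit, while its swaps reveal only local information. We then construct acyclic graphs that hide a secret word. Finally, we combine the two constructions.

### 4.1. Simulating Computed Edges

Let $Q$ be a CP-net on *data variables* $D=(D_1,\dots,D_\ell)$. Let $E$ be a binary relation on $\{0,1\}^\ell$, decided by a circuit with $\lambda$ gates of fan-in at most two. The graph $G(E,Q)$ has the flips of $Q$ as *direct edges* and the pairs of $E$ as *computed edges*. We define a net $\mathrm{Sim}(E,Q)$ on $O(\ell+\lambda)$ variables.

**Variables.** Besides $D$, there are six *mode variables*. They encode the modes $0,\dots,11$ by the words

$$000000,\ 100000,\ 110000,\ \dots,\ 111111,\ 011111,\ \dots,\ 000001 .$$

Two of these words are neighbours exactly when their modes are consecutive modulo 12. No rule applies when the mode variables hold any other word.

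All remaining variables are *scratch variables*. They comprise a register $T$ of $\ell$ bits, one variable for each gate of the circuit, and four checkers.

**Checkers.** A *checker* for a list of constraints $c_1,\dots,c_r$ has variables $p_1,q_1,\dots,p_r,q_r$ and the following rules, where conditions on index $r+1$ are omitted:

- raise $p_j$ if $c_j$ holds and $p_{j+1}=q_{j+1}=0$;
- raise $q_j$ if $p_j=1$ and $q_{j+1}=1$.

We use two lists. The list $\Phi$ says that, in the circuit with input $(D,T)$, each gate variable is correctly computed from its inputs and the output is 1. The list $\Psi$ says that $D_j=T_j$ for each $j$. Every constraint involves at most three variables.

**Rules.** The mode determines which rules are active.

| Mode | Active rules |
|---|---|
| 0 | the rules of $Q$ |
| 1, 10 | lower any scratch variable |
| 2, 11 | raise any scratch variable |
| 3, 5 | the rules of this mode's own checker for $\Phi$ |
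| 4, 8 | none |
| 6 | change any $D_j$ to the value of $T_j$ |
| 7, 9 | the rules of this mode's own checker for $\Psi$ |

In addition, the mode may advance by one, modulo 12. Entering a checker's mode requires its $p_1=q_1=0$, and leaving that mode requires its $q_1=1$. The other advances are unconditional.

A data variable that no pair of $E$ changes is called *unwritten*, and its rule in mode 6 is omitted. Its table is its table in $Q$, with six mode literals added to each rule. Any other data variable gains seven parents. Mode variables have at most 9 parents, and scratch variables have at most $6+3+2=11$.

An outcome in mode 0 is *at rest*. We write it $(a,\sigma)$, where $a$ is its data and $\sigma$ its scratch content.

**Lemma 2.** The net $N=\mathrm{Sim}(E,Q)$ has the following properties.

1. If an improving sequence enters and then leaves a checker's mode, all constraints of that checker hold during the visit.
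2. Suppose that a sequence leaves rest with data $a$. If it reaches mode 4, then $(a,T)\in E$ at that moment. If it goes on to rest again, its data is then this value of $T$.
3. If $(a,b)\in E$, then for all $\sigma,\sigma'$ some sequence leads from $(a,\sigma)$ to $(b,\sigma')$ without using $Q$. Hence $a\leadsto b$ in $G(E,Q)$ implies $(a,\sigma)\leadsto(b,\sigma)$ in $N$.
4. If $G(E,Q)$ is acyclic, then $N$ is consistent.

*Proof.* (1) The constrained variables do not change during the visit. Suppose that $p_j=q_j=0$ at some moment of the visit and $q_j=1$ at a later one. Then $p_j$ was raised, and afterwards $q_j$. At the first event, $c_j$ held and, if $j<r$, we had $p_{j+1}=q_{j+1}=0$. At the second, we had $q_{j+1}=1$. So the supposition passes from $j$ to $j+1$. It holds for $j=1$ by the conditions for entering and leaving.

(2) Apply (1) to modes 3 and 7. The data changes only in modes 0 and 6, and $T$ is constant from mode 3 through mode 9.

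(3) Clear the scratch in mode 1. Write $b$ and the correct gate values in mode 2. In each checker's mode, raise $p_1,\dots,p_r$ and then $q_r,\dots,q_1$. Copy $T$ in mode 6, and produce $\sigma'$ in modes 10 and 11.

(4) During a visit to a nonzero mode, each variable moves in only one direction. A cycle of flips must therefore pass through rest. By (2), it yields a nonempty closed walk in $G(E,Q)$. □

The learner may ask about outcomes with arbitrary scratch content, including outcomes in the middle of a check. Each check is performed twice in order to control such queries. For data strings $a,a'$, put

$$\Lambda(a,a')=\{(a,a')\}\ \cup\ \{(b,a'):(a,b)\in E\}\ \cup\ \{(a,c):(c,a')\in E\}.$$

**Lemma 3.** Fix $E$ and a swap $(o,o')$. There are data strings $a,a'$, equal or neighbouring, with the following property. Among nets $Q$ for which $G(E,Q)$ is acyclic, the label of $(o,o')$ in $\mathrm{Sim}(E,Q)$ depends only on which pairs of $\Lambda(a,a')$ satisfy $\leadsto$ in $G(E,Q)$.

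*Proof.* If either outcome has an invalid mode word, the swap is negative. Otherwise, their modes $\mu,\mu'$ are equal or consecutive. Sequences that use no rule of $Q$ exist independently of $Q$.

First let $(\mu,\mu')$ be $(0,0)$, $(0,1)$ or $(11,0)$. If $o$ and $o'$ have the same data, a sequence between them that uses $Q$ would yield a cycle in $G(E,Q)$. The label is then independent of $Q$. If the data differ, then $o=(a,\sigma)$ and $o'=(a',\sigma)$, and by Lemma 2 the swap is positive exactly when $a\leadsto a'$.

In all other cases, $1\le\mu\le10$ or $2\le\mu'\le11$. Let $X$ be the set of data strings with which a sequence starting at $o$ can be at rest for the first time. Let $Y$ be the set of those with which a sequence ending at $o'$ can be at rest for the last time. Neither set depends on $Q$.

We claim that a sequence from $o$ to $o'$ through rest exists exactly when $b\leadsto c$ for some $(b,c)\in X\times Y$. Necessity follows from Lemma 2(2). For sufficiency, by Lemma 2(3), we need only match the scratch contents of the initial and final segments. If $1\le\mu\le10$, the initial segment can end with any scratch content, using modes 10 and 11. If $2\le\mu'\le11$, the final segment can begin with any scratch content, using modes 1 and 2. This proves the claim.

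It remains to place $X\times Y$ inside some $\Lambda(a,a')$. We use Lemma 2(1) in three cases.

- **$1\le\mu\le4$, so $0\le\mu'\le5$.** Take $a=D(o)$ and $a'=D(o')$. The initial segment enters and leaves modes 5 and 7, so $X$ consists of $E$-successors of $a$. The final segment does not change the data, so $Y\subseteq\{a'\}$.
- **$5\le\mu\le8$, so $4\le\mu'\le9$.** Take $a=T(o)$ and $a'=T(o')$. The initial segment enters and leaves mode 9, so $X\subseteq\{a\}$. The final segment enters and leaves mode 3, so $Y$ consists of $E$-predecessors of $a'$.
- **$\mu\in\{9,10,11,0\}$ and $8\le\mu'\le11$.** Take $a=D(o)$ and $a'=D(o')$. Then $X\subseteq\{a\}$. The final segment enters and leaves modes 3 and 7, so $Y$ consists of $E$-predecessors of $a'$. □

### 4.2. Graphs That Hide a Secret

Let $m\ge2$ and $M=2^m$, and identify $\{0,1\}^m$ with $\mathbb Z_M$ by binary notation. We define a graph $\Gamma_w$ for each *secret* $w\in\{0,1\}^m$.

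Some edges are present or absent according to one bit of $w$. An absent edge is compensated by a subroutine that guesses $w$ and verifies the guess. The subroutine itself uses secret edges, which need subroutines of their own. The full recursion stack would take exponentially many bits, so we store only the caller's guess and position. This turns out to preserve acyclicity, because a call with a wrong guess never finishes.

**Junctions.** A *junction* is a tuple $J=(d,z,t,\pi)$. It has a *depth* $d\in\mathbb Z_M$, a *guess* $z\in\mathbb Z_M$, a *position* $t\in\{0,\dots,M\}$, and a *return address* $\pi\in\mathbb Z_M\times\{0,\dots,M\}$. Its *key* is

$$u=\begin{cases}d&\text{if }t\in\{0,M\},\\ z+t&\text{otherwise.}\end{cases}$$

It is a *fork* if $t<M$ and a *merge* if $t=M$. It contributes a central vertex, also written $J$, and vertices $J_i,J'_i$ for $1\le i\le m$. The table gives its direct edges and its ports, where $y$ ranges over $\{0,1\}^m$.

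| | Fork | Merge |
|---|---|---|
| Secret direct edge, present iff $w_i\ne u_i$ | $J\to J_i$ | $J_i\to J$ |
| Fixed direct edge | $J'_i\to J_i$ | $J_i\to J'_i$ |
| Inlets | $J$ | all $J_i$ |
| Outlets | all $J_i$ | $J$ |
| Call ports for $y$ | $J_i$ with $y_i\ne u_i$ | $J'_i$ with $y_i=u_i$ |
| Return ports for $y$ | $J'_i$ with $y_i=u_i$ | $J_i$ with $y_i\ne u_i$ |

**Computed edges.** These do not depend on $w$. For each junction $J=(d,z,t,\pi)$ and each $y\ne z$, there are:

- *links* from every outlet of $J$ to every inlet of $(d,z,t+1,\pi)$, if $t<M$;
- *calls* from every call port of $J$ for $y$ to the inlet of $(d+1,y,0,(z,t))$;
- *returns* from the outlet of $(d+1,y,M,(z,t))$ to every return port of $J$ for $y$.

A *potential edge* is a direct edge that is present for at least one secret. Inspection of the table gives the following fact.

> (P) No computed edge leaves the tail of a potential edge or enters the head of one.

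A *row* consists of the $M+1$ junctions with given $d,z,\pi$. A junction has a direct edge from an inlet to an outlet exactly when its key differs from $w$. The keys of a row are $d$ and all words other than $z$. Hence a row can be crossed by direct edges and links exactly when $z=w$ and $d\ne w$.

**Lemma 4.** Every graph $\Gamma_w$ is acyclic.

*Proof.* Suppose that $C$ is a cycle. In a row of depth $w$, the first inlet has no outgoing edge and the last outlet has no incoming edge. So $C$ has no call into depth $w$ and no return out of it. Order the depths as $w,w+1,\dots,w+M-1$. Along $C$, calls go up one step in this order and returns go down one step.

Links increase the position, and direct edges alone form no cycle. Thus $C$ visits more than one depth. Let $\delta+1$ be the greatest.

An *excursion* is a part of $C$ consisting of a call into depth $\delta+1$, a path within that depth, and a return. It crosses a row, whose guess must be $w$. It therefore leads from a call port for $w$ of some junction $(\delta,z,t,\pi)$ to a return port for $w$ of some junction $(\delta,z,t,\pi')$, where $z\ne w$.

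Consequently, as long as $C$ stays at depth $\delta$ or above, its vertices of depth $\delta$ keep the same guess, and their position changes only through links. Fix an excursion, and let $z\ne w$ be the guess of its caller.

Suppose that $C$ goes below depth $\delta$. Consider the maximal part of $C$ at depth $\delta$ or above that contains the excursion. It begins at position 0 and ends at position $M$. It therefore follows a link into the fork of depth $\delta$ at position $w-z\in\{1,\dots,M-1\}$. This fork has key $w$, so its inlet has no outgoing edge, a contradiction.

Otherwise, the position at depth $\delta$ can never decrease, so $C$ has no link at that depth. Between our excursion and the next one, possibly the same, $C$ uses only direct edges of a single junction. These must lead from a return port for $w$ to a call port for $w$.

- In a fork, the return port is some $J'_i$ with $w_i=u_i$. From it, direct edges reach only $J_i$.
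- In a merge, it is some $J_i$ with $w_i\ne u_i$. From it, they reach only $J$ and $J'_i$.

None of these vertices is a call port for $w$, again a contradiction. □

**Lemma 5.** Let $J=(d,z,t,\pi)$ have key $u$, and put $Z(J)=\{u,z,d+1\}$. If $w\notin Z(J)$, then $a\leadsto b$ in $\Gamma_w$ for every potential edge $a\to b$ of $J$. Moreover, the union of the graphs $\Gamma_w$ has a cycle.

*Proof.* Suppose that the secret edge with index $j$ is absent, so $w_j=u_j$. Choose $i$ with $w_i\ne u_i$. Since $w\ne z$, the junction can call the row with depth $d+1$ and guess $w$. Since $w\ne d+1$, this row can be crossed. We obtain the path

$$J\to J_i\leadsto J'_j\to J_j\ \text{ in a fork},\qquad J_j\to J'_j\leadsto J_i\to J\ \text{ in a merge}.$$

In the union, every row can be crossed. Take a fork with $d=z=t=0$, whose key is 0. Calling with the first and the second unit vector gives the cycle $J_1\leadsto J'_2\to J_2\leadsto J'_1\to J_1$. □

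### 4.3. The Lower Bound

We now encode $\Gamma_w$ by strings of length $\ell=O(m)$. Rules with few parents also apply to strings that encode no vertex, and those strings must reveal nothing.

**Encoding.** The *name* of a junction lists its four components, its key $u$, a type bit (fork or merge), and a bit equal to 1. A data string consists of two name fields and two vectors $f,g\in\{0,1\}^m$. The vertices $J,J_i,J'_i$ carry the name of $J$ in both fields. Their vectors $(f,g)$ are respectively $(0,0)$, $(e_i,0)$ and $(e_i,e_i)$, where $e_i$ is the $i$th unit vector.

These strings are called *proper*. Two proper strings are neighbours only if they are the ends of a potential edge.

**Direct edges.** The net $Q_w$ reads the type and the key from the first name field. Its rules are:

- for type fork, raise $f_i$ if $g_i=0$ and $u_i\ne w_i$, and lower $g_i$ if $f_i=1$;
- for type merge, lower $f_i$ if $g_i=0$ and $u_i\ne w_i$, and raise $g_i$ if $f_i=1$.

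It has in-degree 3. Its flips between proper strings are exactly the direct edges of $\Gamma_w$.

**Computed edges.** Call an improper string *high* if its type is fork, and *low* otherwise. Fix a high string $\top$ and a low string $\bot$, each having $f=g=0$ and two copies of a word that is not a name. Neither is a neighbour of a proper string. Let $E$ consist of:

- the computed edges of Section 4.2;
- all pairs of improper strings that are flips of at least one $Q_w$;
- edges from $\bot$ to every proper string, and from every proper string to $\top$;
- edges from every other low string to $\bot$, and from $\top$ to every other high string.

Membership in $E$ is decided by a constant number of additions, comparisons, tests of Hamming weight and coordinatewise tests, all on $O(m)$ bits. It therefore has a circuit of size $O(m)$.

Put $G_w=G(E,Q_w)$ and $N_w=\mathrm{Sim}(E,Q_w)$. The nets $N_w$ have $O(m)$ variables, in-degree at most 11, and a common dependency graph.

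**Lemma 6.** Every $N_w$ is consistent. Every swap has the same label in $N_w$ for all but at most three secrets $w$.

*Proof.* A direct flip of type fork changes one pair $(f_i,g_i)$ from $00$ or $11$ to $10$. If its result is proper, so is its source. Thus no edge of $G_w$ leaves the set of high strings.

The subgraph on the high strings does not depend on $w$, by the second item in the definition of $E$. It is acyclic: none of its edges enters $\top$, and all edges not leaving $\top$ increase the number of pairs $10$. Symmetrically, no edge enters the set of low strings, and their subgraph is acyclic and independent of $w$.

The proper strings induce $\Gamma_w$. So $G_w$ is acyclic by Lemma 4, and $N_w$ is consistent by Lemma 2(4). Every low string reaches every proper string, and every proper string reaches every high string. It follows that reachability between two strings can depend on $w$ only if both are proper.

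Now take a swap, and let $a,a'$ be given by Lemma 3. If $a=a'$, acyclicity determines reachability on all of $\Lambda(a,a')$. So assume that $a\ne a'$ and that $\Lambda(a,a')$ contains a pair of proper strings.

Then $a$ and $a'$ are themselves proper. Indeed, the only improper $E$-predecessor of a proper string is $\bot$, the only improper $E$-successor is $\top$, and neither has a proper neighbour. Hence $a,a'$ are the ends of a potential edge of some junction $J$. Let $w\notin Z(J)$.

- If that edge is $a\to a'$, then by (P) the only pair of proper strings in $\Lambda(a,a')$ is $(a,a')$. Lemma 5 gives $a\leadsto a'$.
- If it is $a'\to a$, Lemma 5 gives $a'\leadsto a$. A path joining any pair of $\Lambda(a,a')$ would give $a\leadsto a'$, and hence a cycle. So there is no such path.

In both cases, reachability on $\Lambda(a,a')$ is the same for all $w\notin Z(J)$. Lemma 3 concludes the proof. □

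**Theorem 1.** Learning consistent CP-nets of in-degree at most 11 over $n$ variables requires $2^{\Omega(n)}$ membership and equivalence queries over swaps. This holds even if the dependency graph is known and every transitive relation is allowed as a hypothesis.

*Proof.* Choose $m=\Omega(n)$ so that the nets $N_w$ have at most $n$ variables, and add irrelevant variables as needed. Lemma 6 gives the first condition of Lemma 1 with $\eta=3/2^m$.

For the second condition, lift the cycle of Lemma 5 to outcomes, using scratch content 0 at rest and Lemma 2(3) for computed edges. We obtain a closed walk of swaps $o_0,o_1,\dots,o_r=o_0$. By Lemmas 5 and 2(3), each step is positive for all but at most three secrets.

If a hypothesis omits a step, that step is a counterexample for all but at most three secrets. Otherwise, by transitivity, the hypothesis contains $(o_1,o_0)$. This swap is negative in every target in which $(o_0,o_1)$ is positive, so it is such a counterexample.

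Lemma 1 gives a lower bound of $2^m/6-1$ queries. □

The nets $N_w$ have size $O(n)$, so this answers the question of [12].

**Corollary 1.** Consistent, possibly incomplete CP-nets are not learnable with equivalence and membership queries over swaps, even when their in-degree is at most 11.

## 5. Learning Cyclic CP-nets from Wider Comparisons

### 5.1. Two Attributes and Membership Queries Alone

In a fork with key 0, the vertices $J_1$ and $J_2$ differ on two variables. Apart from three secrets, $J_1$ reaches $J_2$ when $w_1w_2=10$ and does not when $w_1w_2=01$. Comparing them is therefore informative. We show that every family of consistent nets of bounded in-degree admits an informative comparison in $\mathcal I_2$.

Let $0\le k<n$. In this subsection, we pad each parent set to exactly $k$ variables without changing the flips. An *entry* consists of a variable, its parent set, an assignment of that set, and one of the values "raise", "lower" or "no rule". The number of possible entries is

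$$L=3n\binom{n-1}{k}2^k .$$

**Lemma 7.** Let $V$ be a set of at least two pairwise inequivalent consistent nets of in-degree at most $k$, and let $\varepsilon=1/(3nL)$. Some pair in $\mathcal I_2$ receives each of the two labels from more than a fraction $\varepsilon$ of $V$.

*Proof.* Suppose not. Then each pair in $\mathcal I_2$ has a majority label, shared by a fraction at least $1-\varepsilon$ of $V$. Write $a\lhd b$ when this label is positive.

On the neighbours of any one outcome, $\lhd$ is a strict partial order. Indeed, if $c\lhd c'\lhd c''$, then $c<_Nc''$ in a fraction at least $1-2\varepsilon>\varepsilon$ of the nets. Consistency gives $c\ne c''$. Thus $(c,c'')\in\mathcal I_2$ and $c\lhd c''$.

Call a swap $(a,b)$ *essential* if $a\lhd b$ and no neighbour $c$ of $a$ satisfies $a\lhd c\lhd b$. For each of the other $n-1$ neighbours $c$, choose one of the pairs $(a,c)$, $(c,b)$ whose majority label is negative. Consider a net that agrees with the majority on these pairs and on $(a,b)$. It has an improving sequence from $a$ to $b$, whose first step can only go to $b$. So an essential swap is a flip of all but a fraction at most $n\varepsilon$ of the nets.

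Call a net *typical* if each of its entries occurs in more than a fraction $n\varepsilon$ of $V$. A fraction at least $1-Ln\varepsilon=2/3$ of the nets is typical. Whether a swap is a flip is decided by one entry. Therefore:

- every flip $(a,b)$ of a typical net satisfies $a\lhd b$;
- every essential swap is a flip of every typical net.

Let $U$ be the graph of all flips of typical nets. If $c\lhd b$, some typical net agrees with this label, so $c\leadsto b$ in $U$. We claim:

> (∗) For every edge $a\to b$ of $U$, there is an essential swap $(a,c)$ with $c\leadsto b$ in $U$.

Consider the neighbours $c$ of $a$ such that $a\lhd c$ and either $c=b$ or $c\lhd b$. This set contains $b$. By transitivity on the neighbours of $a$, any $\lhd$-minimal element of the set gives an essential swap. This proves (∗).

Next, $U$ is acyclic. If $a\to b$ lies on a cycle, then (∗) gives an essential swap from $a$ to a vertex that also lies on a cycle. Repeating this step produces a cycle of essential swaps. It would belong to every typical net, contrary to consistency.

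Finally, take a longest path between two given vertices of $U$. All its edges are essential, since otherwise (∗) would lengthen it. Hence every typical net defines the transitive closure of $U$. But there are at least $2|V|/3>1$ typical nets, and they are pairwise inequivalent. This is a contradiction. □

**Algorithm 1: Learning from two-attribute comparisons**

1. Let $V$ contain one net from each equivalence class of consistent nets of in-degree at most $k$.
2. While $|V|>1$, ask a membership query on a pair of $\mathcal I_2$ that splits $V$ most evenly, and discard the nets that disagree with the answer.
3. Return the remaining net.

**Theorem 2.** Every consistent CP-net of in-degree at most $k<n$ can be identified with

$$O\!\left(n^3\binom{n-1}{k}2^k\,(2^k+k\log n)\right)$$

membership queries on pairs differing on at most two variables. For fixed $k$, this is $O(n^{k+3}\log n)$.

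*Proof.* Algorithm 1 never discards the representative of the target. Initially, $\ln|V|\le n(k\ln n+2^k\ln3)$. By Lemma 7, each query decreases $\ln|V|$ by at least $1/(3nL)$. □

### 5.2. Arbitrary Pairs and Attribute Efficiency

With equivalence queries and arbitrary examples, the number of queries can be made logarithmic in $n$, as in the acyclic case. The reason is that a nearly unanimous majority is itself a small CP-net. Parent sets are no longer padded.

**Lemma 8.** Let $V$ be a nonempty set of consistent nets, each with in-degree at most $k$ and at most $v$ relevant variables, where $v\ge1$. Put

$$\varepsilon_v=\frac1{2^{k+3}\,v\,(4v+1)^k}.$$

Suppose that every outcome pair has a label shared by a fraction at least $1-\varepsilon_v$ of $V$. Then the majority relation is represented by a consistent net with in-degree at most $k$ and at most $2v$ relevant variables.

*Proof.* As in Lemma 7, the majority relation $\lhd$ is a strict partial order, now on all outcomes. Let $K$ be the set of variables relevant in more than half of the nets. Then $|K|\le2v$.

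If $a\lhd b$, the two outcomes agree outside $K$. Changing a variable $y\notin K$ in both outcomes of a pair preserves its majority label, because some net in which $y$ is irrelevant agrees with the majority on both pairs. Thus $\lhd$ is determined by a strict partial order $\lhd_K$ on $\{0,1\}^K$.

The *trace* of a net is obtained by keeping its rules on variables of $K$ and deleting their literals outside $K$. At most $4v(4v+1)^k$ different rules can occur in traces. Call such a rule *sound* if all its flips on $\{0,1\}^K$ belong to $\lhd_K$.

Let an unsound rule sanction a flip $(a,b)$ outside $\lhd_K$, and let $z$ be a uniformly random assignment outside $K$. A net with this rule in its trace has the flip $(az,bz)$ with probability at least $2^{-k}$. For each $z$, a fraction at most $\varepsilon_v$ of the nets has that flip. So the rule occurs in a fraction at most $2^k\varepsilon_v$ of the traces. By a union bound, at least half of the nets have only sound rules in their traces. Call these nets sound.

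For each $x\in K$, let $P_x$ be the most frequent value of $par(x)\cap K$ among sound nets, and let $V_x$ be the set of sound nets having this value. Then

$$|V_x|/|V|\ \ge\ \frac{1}{2(2v+1)^k}\ >\ \varepsilon_v .$$

Define $H$ by giving $x$ the parents $P_x$ and all rules on $x$ in the traces of nets in $V_x$. These rules are sound. Hence they do not conflict, and $<_H$ is contained in $\lhd$.

Conversely, let $a\lhd_K b$, with no element strictly between them, and fix any $z$. Some sound net has an improving sequence from $az$ to $bz$. Its projection on $K$ is a chain in $\lhd_K$, so it consists of one flip, say on $x$. Some net of $V_x$ also has a sequence from $az$ to $bz$, and its projection must be the same flip. Thus $H$ sanctions this flip. Such pairs $(a,b)$ generate $\lhd_K$, so $H$ represents $\lhd$. □

**Algorithm 2: Learning from arbitrary comparisons**

For $v=1,2,4,\dots$, let $V$ be the set of consistent nets with in-degree at most $k$ and at most $v$ relevant variables. While $V$ is nonempty:

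1. If some pair receives each label from more than a fraction $\varepsilon_v$ of $V$, ask a membership query on it.
2. Otherwise, submit the net given by Lemma 8, and stop if it is accepted.
3. Discard the nets that disagree with the answer or the counterexample.

**Theorem 3.** For fixed $k$, every consistent CP-net of in-degree at most $k$ and size $s\ge1$ can be identified with $O(s^{k+2}\log n)$ membership and equivalence queries over arbitrary pairs. All hypotheses are consistent nets of in-degree at most $k$ and size $O(s)$.

*Proof.* Once $v\ge s$, the target is in $V$ and is never discarded. So only values $v\le2s$ are used. Each stage begins with

$$\ln|V|\le v\bigl(\ln(n+1)+k\ln(n+1)+2^k\ln3\bigr).$$

Every query that does not end the algorithm removes a fraction at least $\varepsilon_v$ of $V$. A stage therefore takes $O(v^{k+2}\log n)$ queries, and summing over the stages gives the bound. □

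## 6. Lower Bounds

Theorems 2 and 3 have the in-degree in the exponent, unlike the acyclic bound of [12]. We show that this is unavoidable, whichever comparisons are allowed in addition to swaps.

**Theorem 4.** There is a constant $\gamma>0$ such that the following holds for all integers $k\ge11$ and $h\ge1$, and every instance class containing the swaps. Learning consistent nets of in-degree at most $k$ and size $O(n)$, using CP-net hypotheses with at most $2^h$ rules, requires at least

$$\frac1{2k}\left(\frac{\gamma n}{kh}\right)^{k-7}-1$$

queries. The constant in the size bound does not depend on $k$ or $h$.

*Proof.* Put $\kappa=k-6$, and let $B>h$ be an integer chosen below. Data strings have the form $(u,v,x)$. Here $u$ consists of $\kappa$ blocks of $B$ bits, $v$ has the same length, and $x$ is one bit.

Call $u$ *sparse* if all its ones lie in a single block, *dense* if each block has at most $h$ zeros, and *intermediate* otherwise. The zero word is sparse, and no word is both sparse and dense. For every intermediate $u$ and every $v$, let $E$ contain

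$$(u,v,0)\to(0,u,0)\qquad\text{and}\qquad(0,u,1)\to(u,v,1).$$

This relation has a circuit of size $O(\kappa B)$, and $x$ is unwritten.

Let $P$ contain one position from each block. The net $Q_P$ raises $x$ if $u$ has at most one 1 on $P$, and has no other rule. It thus has $\kappa+1$ rules. The reference net $Q_*$ raises $x$ if $u$ is sparse. Put $N_P=\mathrm{Sim}(E,Q_P)$ and $N_*=\mathrm{Sim}(E,Q_*)$.

The underlying graphs are acyclic, since $x$ never decreases and no two computed edges are consecutive. So all these nets are consistent. Each $N_P$ has in-degree at most $k$. Its size and its number of variables are at most $c\kappa B$, for an absolute constant $c$.

*Most targets agree with $N_*$ on any given pair.* Every flip of $N_*$ is a flip of $N_P$. An additional flip of $N_P$ raises $x$ at an intermediate or dense $u$. If $u$ is intermediate, then $N_*$ entails this flip through

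$$(u,v,0)\to(0,u,0)\to(0,u,1)\to(u,v,1).$$

If $u$ is dense, no edge leaves $(u,v,1)$, so by Lemma 2(2) the data never changes again.

Therefore $N_P$ and $N_*$ can disagree on $(o,o')$ only if the word $u$ in $o'$ is dense and has at most one 1 on $P$. For a uniformly random $P$, this has probability at most

$$\eta=\kappa\,(h/B)^{\kappa-1}.$$

*No allowed hypothesis is equivalent to $N_*$.* Let $H$ be equivalent to $N_*$. Consider a swap at rest that raises $x$ at a sparse $u$. No computed edge leaves $(u,v,0)$, so this flip is the only improving sequence of $N_*$ between its ends. It must then be a flip of $H$, since a longer sequence in $H$ would give a longer one in $N_*$.

Suppose that $x$ has at most $h$ parents in each block of $u$ in $H$. The word that is zero exactly on those parents is dense, and the table of $x$ cannot distinguish it from the zero word. Then $H$ raises $x$ at rest at a dense word, which $N_*$ does not entail.

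So some block contains at least $h+1$ parents of $x$. The sparse words realize every assignment of these parents, and $H$ has at least $2^{h+1}$ rules.

*Conclusion.* Every allowed hypothesis differs from $N_*$ on some swap. That swap is a counterexample for all but a fraction at most $\eta$ of the targets. Lemma 1 gives a lower bound of $1/(2\eta)-1$ queries.

Take $\gamma=1/(2c)$. The theorem is trivial unless $\gamma n/k>h$. In that case, $B=\lfloor n/(c\kappa)\rfloor\ge\gamma n/k>h$ gives the stated bound. □

For fixed $k\ge11$ and hypotheses of polynomial size, we can take $h=O(\log n)$ and obtain $\Omega((n/\log n)^{k-7})$ queries. Taking $k=h=\lfloor\sqrt{\gamma n/2}\rfloor$ gives the following.

**Corollary 2.** Over any instance class containing the swaps, a learner that identifies consistent CP-nets of size $O(n)$ with CP-net hypotheses needs $2^{\Omega(\sqrt n)}$ queries or a hypothesis with $2^{\Omega(\sqrt n)}$ rules. In particular, consistent CP-nets are not learnable over arbitrary pairs.

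## 7. Discussion

A CP-net is determined by its labels on swaps, whether or not it is acyclic. Theorems 1 and 2 show that this does not make swaps adequate for eliciting it. For consistent networks of any fixed in-degree $k\ge11$, letting the compared outcomes differ on a second attribute reduces the number of queries from exponential to polynomial. It also makes equivalence queries unnecessary.

The lower bounds use incomplete tables, which the model of [12] allows. In a complete consistent net, every positive swap is a flip, because otherwise the opposite flip would close a cycle.

### 7.1. Related Work

The closest work is that of Koriche and Zanuttini [12], which supplies the model and the question. Their nonlearnability results concern equivalence queries alone, and are overcome by membership queries. Ours hold when both kinds of query are available. The hidden parent set in Theorem 4 is related to their fingerprint construction for acyclic nets.

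Alanazi, Mouhoub and Zilles [1] study the VC and teaching dimensions of acyclic CP-nets over swaps, and give algorithms using only membership queries. Chevaleyre et al. [7] study passive and active learning of CP-nets. Dimopoulos, Michael and Athienitou [8] obtain PAC guarantees for acyclic nets under a restriction on the examples.

Goldsmith et al. [9] proved that dominance and consistency are PSPACE-complete for general CP-nets, showing that cyclic nets can simulate computations. Such hardness does not bound the queries of an unrestricted learner. Our simulation needs the further property in Lemma 3, which covers every swap, including those outside the intended computation. Angluin and Kharitonov [4] neutralize membership queries for other concept classes by cryptographic means, whereas our lower bounds are unconditional.

Several ingredients are borrowed. The checker adapts the idea of snap-stabilizing propagation with feedback, due to Bui et al. [6], in which a wave is reliable from any initial state. The gate constraints are the usual Tseitin encoding, and the mode words form a Johnson counter. Both algorithms follow the halving method [13] and its use in general characterizations of query learning [10, 11]. What is specific to CP-nets is the structure established in Lemmas 7 and 8.

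### 7.2. Extensions and Open Problems

*Running time.* Algorithms 1 and 2 search exponentially large sets of nets. They meet the query requirement of [12], but we do not claim that they meet its time requirement. It would be useful to identify broad cyclic classes for which the comparison of Lemma 7 can be found efficiently.

*Small in-degree.* We have not optimized the constant 11. What is the least in-degree for which polynomially many queries over swaps no longer suffice?

*Attribute efficiency with two attributes.* Theorem 2 uses small comparisons, while Theorem 3 depends only logarithmically on $n$. We do not know whether one learner, using equivalence queries, can have both properties.
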